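# Convergence Time of Broadcast Matching in Cooperative D2D Communication: One Relay Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the cooperative device-to-device (D2D) system of Yuan, Yang, Feng and Hu, each of $M$ cellular users (CUs) sends one proposal per frame, the base station broadcasts the list, and a better-reply rule converges to a stable matching. We ask how many frames are required when there are $M$ D2D pairs and every CU already knows its own relay rates, but no others. If each CU is served by a team of two relays and team rates are arbitrary, every randomized algorithm with $B$-bit messages needs $\Omega(M/(B\log^3M))$ frames in the worst case. For time allocations and messages of $O(\log M)$ bits, this is tight up to logarithmic factors. For the original model with one relay, we construct a randomized rule that finds an exactly stable matching in $O(\sqrt M\log^2M)$ expected frames, with one truthful proposal per CU and frame. The best earlier bound known to us for broadcast signaling is linear. We do not prove that $\sqrt M$ is optimal.

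**Index Terms—** Cooperative D2D communication, stable matching, convergence time, communication lower bound.

## I. Introduction

Cooperative D2D communication lets a D2D pair earn airtime by relaying for a CU. Yuan et al. [1] fix the airtime by the Nash bargaining solution (NBS) and pair the users through a matching game. Their algorithm estimates the relay rates and, at the same time, searches for an equilibrium by better replies. Its signaling is one proposal per CU and frame, which the base station (BS) broadcasts. They prove convergence in probability and leave faster algorithms to future work.

Estimation takes at least one frame per candidate relay. Coordination is a separate cost, and it returns whenever the set of active users changes. We isolate this cost by giving each CU its own rates, as in the study of uncoupled dynamics [2].

Nash bargaining aligns the preferences of partners [3], so a greedy scan of the possible partnerships yields a stable matching [4]. The closest earlier work is by Amira, Giladi and Lotker [5], who study such preferences with $n$ agents per side. They obtain $O(\sqrt n)$ rounds when a different message may be sent on every edge. For a public billboard they give an algorithm with $n-1$ rounds and state a matching lower bound. With unrestricted preferences, $\Omega(n^2)$ bits are necessary [6]. Lower bounds for communication between neighbors [7], [8] do not apply to a broadcast channel. Much faster algorithms are known for almost stable matchings [8], [9] and for a random greedy order [10], but we require exact stability in every network. In a different model, Assadi, Chen and Khanna [11] show that the greedy independent set needs $\tilde\Omega(n^{1/5})$ streaming passes in near-linear space.

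This paper shows that the possible speed-up depends on the assumption in [1] that a CU has only one relay. Take $M$ CUs and $M$ D2D pairs, with locally known rates.

- With two relays per CU and arbitrary team rates, $\Omega(M/(B\log^3M))$ frames are necessary for any $B$-bit messages (Theorem 1). A simple rule needs only $M$ frames of proposals.
- With one relay, $O(\sqrt M\log^2M)$ expected frames suffice (Theorem 2). Thus the linear bound of [5] does not extend to randomized algorithms, even when each message only names a partnership and its priority.

Our proofs use several earlier ideas. The lower bound builds on pointer chasing [12] and on the simulation of circuits by greedy algorithms [13]. The new ingredient is a pointer that jumps at all scales along one shared tape, so that a step costs only $O(B\log^3M)$ users on average. The algorithm uses Clarkson's doubling of sampling probabilities [14], which Assadi [15] applied to matchings. It also uses the fact that greedy matching does not amplify discrepancies [16], and the plan of approximating first and repairing afterwards [17]. The new ingredients are a bound on the load of each CU and a repair step that halves the number of missing partnerships.

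## II. System Model and Problem Formulation

### A. System Model

There are $M\ge2$ CUs and $N\ge M$ D2D pairs, which we call *relays*. CU $m$ has direct rate $R_m>0$. We write $\log$ for $\log_2$.

*One relay.* This is the model of [1]. If relay $n$ gives CU $m$ the rate $R_{mn}$, it receives the time allocation

$$\alpha^*_{mn}=\left[\frac{R_{mn}-R_m}{2R_{mn}}\right]_{\alpha_L}^{\alpha_U},$$

where the brackets denote clipping to $[\alpha_L,\alpha_U]\subset[0,1)$. The CU's utility $(1-\alpha^*_{mn})R_{mn}-R_m$ is strictly increasing in $R_{mn}$.

*Two relays.* A cooperating CU uses a team $\sigma$ of exactly two relays, with an arbitrary rate $R_{m\sigma}$. We apply no clipping here. The three-party NBS gives each relay

$$\alpha^*_{m\sigma}=\frac{R_{m\sigma}-R_m}{3R_{m\sigma}},$$

and gives the CU the utility $(R_{m\sigma}-R_m)/3$.

In both models a relay serves at most one CU and prefers a larger time allocation.

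*Information Assumption:* Each CU knows exactly its own rates. In each frame it sends a message that depends on these rates, on earlier broadcasts and on random coins. The BS broadcasts all messages. The matching in force is determined by the broadcasts and the coins. Relays hold no private information about the CUs' rates, so their feedback adds nothing.

### B. Matching Based Framework

A *link* is a CU together with a relay, or a team, that gives it positive utility. Two links *conflict* if they share a user. A *matching* is a set of links without conflicts. It is a *stable matching* (SM) if there is no link whose members would all strictly gain by forming it.

Order the links by decreasing time allocation. Break ties by the index of the CU, and then by the link's rank in that CU's preference list. For a set $E$ of links, let $G(E)$ be the matching obtained by scanning $E$ in this order and keeping each link that conflicts with no link kept so far. Let $\mu^*$ be the result of scanning all links.

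A link is *open* at a matching $\mu$ if no earlier link of $\mu$ conflicts with it. It *blocks* $\mu$ if it is open and not in $\mu$. Induction along the order gives three facts.

- **(F1)** A link of $E$ belongs to $G(E)$ if and only if it is open at $G(E)$.
- **(F2)** $\mu^*$ is the only matching that no link blocks.
- **(F3)** If $I$ is an initial segment of the order and $\mu^*\cap I\subseteq E$, then $G(E)\cap I=\mu^*\cap I$.

Whenever a user strictly prefers one link to another, the preferred link is earlier. Hence $\mu^*$ is an SM. If all links have distinct time allocations, the converse implication also holds, and $\mu^*$ is the only SM.

A *proposal* names a link, its true time allocation and its rank in the CU's list. It takes $O(\log N)$ bits besides the time allocation. If $E$ is the set of links proposed so far, every CU can compute $G(E)$ and decide which of its own links are open.

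**Proposition 1.** *In either model, let each CU propose in every frame its earliest link that blocks $G(E)$, if it has one. After $M$ frames, $G(E)=\mu^*$.*

*Proof:* Let $e$ be the earliest link of $\mu^*\setminus E$. By (F3), $G(E)$ and $\mu^*$ agree before $e$. Hence $e$ blocks $G(E)$ and no earlier link does, so $e$ is proposed. After $M$ frames $\mu^*\subseteq E$, and (F3) applies. ∎

**Remark 1.** Better replies alone do not beat linear time, even with one relay. Suppose that the links are $(1,1),(1,2),(2,2),(2,3),\dots,(M,M+1)$, with strictly decreasing time allocations. Start with CU $m$ at relay $m+1$. Whatever its memory length, CU $m$ has no better reply until CU $m-1$ has left relay $m$. Without exploration, $M$ frames are therefore needed.

## III. Lower Bound with Two Relays

We first prove a lower bound for a sequence of table lookups, and then realize that sequence as a network.

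### A. Auxiliary Table Chasing Problem

Players $1,\dots,T$ hold independent, uniformly random tables $F_i:\{1,\dots,P\}\to\mathcal Y$, where $|\mathcal Y|\ge24$. At step $i$, the address $X_i$ is a fixed public function of $Y_1,\dots,Y_{i-1}$, and the value read is $Y_i=F_i(X_i)$. Each player broadcasts $S$ bits per frame. The goal is to determine $(Y_1,\dots,Y_T)$ from the broadcasts.

For $j\ge i$, let $X_j^{i,y}$ be the address at step $j$ when $F_i$ is replaced by the constant table $y$. Given numbers $q_1,\dots,q_T\ge0$, let $\mathcal E_i$ be the event that

$$\frac{|\{y:X_j^{i,y}=x\}|}{|\mathcal Y|}>q_{j-i}\quad\text{for some }j>i\text{ and some }x.$$

This event does not depend on $F_i$.

**Lemma 1.** *Suppose that $S\sum_dq_d\le1/24$ and $\sum_i\Pr\{\mathcal E_i\}\le1/12$. Then a protocol with $t$ frames succeeds with probability at most $1/2+3t/T$.*

*Proof:* We use the following inequality. If $H(Y)\ge\log|\mathcal Y|-1$ and $u:\mathcal Y\to[0,1]$ has uniform average $\bar u$, then

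$$\mathbb E\,u(Y)\le\tfrac14+6\bar u.\tag{1}$$

Indeed, Gibbs' inequality and the bound $2^{4u}\le1+15u$ give

$$4\,\mathbb E\,u(Y)\le\log|\mathcal Y|-H(Y)+\log(1+15\bar u)\le1+24\bar u.$$

By averaging, we may fix all coins. Let $\Pi_s$ be the transcript of the first $s$ frames. Each message depends only on its sender's table and on earlier broadcasts. The tables therefore remain independent given $\Pi_s=\pi$. Write $F_i(<x)$ for the entries before $x$, and define

$$d_\pi(i,x)=\log|\mathcal Y|-H\big(F_i(x)\mid F_i(<x),\Pi_s=\pi\big),$$

$$\Psi_s=\mathbb E\sum_{i=1}^T\min\{1,d_{\Pi_s}(i,X_i)\}.$$

Then $\Psi_0=0$. We show that $\Psi_{s+1}-\Psi_s\le3$.

Fix $\Pi_s=\pi$, and let $Z_i$ be the next message of player $i$. The new value $d_{\Pi_{s+1}}(i,x)$ is a function of $Z_i$. Its mean is $d_\pi(i,x)+\iota(i,x)$, where

$$\iota(i,x)=I\big(F_i(x);Z_i\mid F_i(<x),\Pi_s=\pi\big).$$

The chain rule gives $\sum_x\iota(i,x)\le S$. Put

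$$w(i,x)=\min\{1,d_\pi(i,x)+\iota(i,x)\}-\min\{1,d_\pi(i,x)\}.$$

Then $0\le w\le1$ and $\sum_xw(i,x)\le S$. Moreover, $w(i,x)=0$ unless $d_\pi(i,x)<1$.

The address $X_i$ depends only on the earlier tables $F_{<i}$, so it is independent of $Z_i$ given $\pi$. By Jensen's inequality,

$$\Psi_{s+1}-\Psi_s\le\mathbb E\sum_iw(i,X_i).\tag{2}$$

Given $\pi$, mark each entry $(i,x)$ with probability $w(i,x)$, independently of everything else. The right side of (2) equals $\mathbb EV$, where $V$ counts the steps $i$ at which $(i,X_i)$ is marked.

Now condition on $\pi$, on $F_{<i}$ and on $(i,X_i)$ being marked. Then $d_\pi(i,X_i)<1$. Since conditioning reduces entropy, $Y_i$ has entropy at least $\log|\mathcal Y|-1$. It is also independent of the later tables and their marks.

Let $u(y)$ be the conditional probability that some entry $(j,X_j^{i,y})$ with $j>i$ is marked. Let $\beta_i=\Pr\{\mathcal E_i\mid\pi,F_{<i}\}$. A union bound outside $\mathcal E_i$ gives

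$$\bar u\le\beta_i+\sum_{j>i}q_{j-i}\sum_xw(j,x)\le\beta_i+\tfrac1{24}.$$

By (1), a later step is marked with conditional probability at most $1/2+6\beta_i$. Every marked step except the last is followed by another one. Hence

$$\mathbb EV\le1+\tfrac12\mathbb EV+6\sum_i\Pr\{\mathcal E_i\}.$$

Thus $\mathbb EV\le3$, and $\Psi_t\le3t$.

Finally, condition on $\Pi_t$ and $F_{<i}$. If $d_{\Pi_t}(i,X_i)<1$, apply (1) to the indicator of the protocol's guess for $Y_i$. The guess is correct with probability at most $1/4+6/24=1/2$. So, for every $i$, the success probability is at most $1/2+\Pr\{d_{\Pi_t}(i,X_i)\ge1\}$. Averaging over $i$ bounds it by $1/2+\Psi_t/T$. ∎

We next choose the addresses. Let $g$ be a power of two, and let $\mathcal Y$ be the field with $Q=2^\lambda$ elements, represented by $\lambda$ bits. Let $J_i$ be $g$ times the largest power of two dividing $i$. For $a_i,b_i\in\mathcal Y$, let $h_i(z)\in\{0,\dots,J_i-1\}$ be the integer formed by the lowest $\log J_i$ bits of $a_iz+b_i$. Set $z_0=0$, $X_1=1$, and

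$$z_i=z_{i-1}+Y_i,\qquad X_{i+1}=X_i+\lambda+h_i(z_i).\tag{3}$$

The first addition is in the field and the second is in the integers. All addresses are at most $P=1+\sum_{i\le T}(\lambda+J_i)$.

**Lemma 2.** *Suppose that $Q\ge12g^2T^6$, and let $q_d=3/(gd)$. For some choice of $(a_i,b_i)_{i\le T}$, we have $\sum_i\Pr\{\mathcal E_i\}\le1/12$.*

*Proof:* Choose all $a_j,b_j$ independently and uniformly. The values of $h_j$ at distinct points are then uniform and pairwise independent.

Fix $i$ and the tables. For $j\ge i$, let $(X_j^y,z_j^y)$ be the state in (3) when $F_i\equiv y$. These $Q$ states are distinct for $j=i$. They stay distinct, because the update is injective: from $(X_{j+1},z_{j+1})$ one recovers first $z_j$ and then $X_j$.

Let $n_j(x)$ be the fraction of $y$ with $X_j^y=x$. Condition on $h_1,\dots,h_{j-1}$, which determine the states at step $j$. Then

$$n_{j+1}(x)=\frac1Q\sum_y\mathbf 1\{h_j(z_j^y)=x-\lambda-X_j^y\}.$$

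Its mean satisfies

$$\mathbb E\,n_{j+1}(x)=\frac1{J_j}\sum_{a=0}^{J_j-1}n_j(x-\lambda-a)\le\min\{1/J_j,\ \max n_j\}.$$

Two of the indicators are independent if their values of $z_j^y$ differ. Otherwise their addresses differ, and they cannot both equal one. Therefore $\operatorname{Var}n_{j+1}(x)\le\mathbb E\,n_{j+1}(x)/Q$.

Put $\varepsilon=1/(gT^2)$. Apply Chebyshev's inequality and sum over $x$. Except with probability $1/(Q\varepsilon^2)\le1/(12T^2)$,

$$\max n_{j+1}\le\min\{1/J_j,\ \max n_j\}+\varepsilon.\tag{4}$$

Suppose that (4) holds for all $i\le j<T$. Among any $d$ consecutive positive integers, one is divisible by a power of two larger than $d/2$. Hence

$$\max n_{i+d}\le\frac2{gd}+d\varepsilon\le\frac3{gd},$$

and $\mathcal E_i$ does not occur. Averaged over the choice of the $h_j$, we therefore have $\Pr\{\mathcal E_i\}\le1/(12T)$. Summing over $i$ proves the lemma. ∎

### B. Construction of the Network

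**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Consider the two-relay model with $N=M$ and arbitrary team rates, and let each CU send $B\ge1$ bits per frame. Suppose that, in every network, an algorithm's matching after $t$ frames is stable with probability at least $2/3$. Then*

$$t\ge\frac1{18}\left\lfloor\frac{c_0M}{B\log^3M}\right\rfloor.$$

*This holds even if the time allocations of all links lie in a public set of $M^2$ values.*

*Proof:* We specify a sequence of CUs, each with an ordered list of at most $M$ teams. Reserve for each CU a block of $M$ values in $(0,1/3)$, with higher blocks for earlier CUs. Give its listed teams decreasing time allocations from its block, by setting $R_{m\sigma}=R_m/(1-3\alpha^*_{m\sigma})$. Give all other teams the rate $R_m$, so that they form no link.

The rates of a CU then depend only on its own list. In the unique SM, the CUs take turns, and each takes the first team on its list whose relays are both free.

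*Gates.* Let a relay represent the bit 1 if it is free, and 0 otherwise. A fresh relay represents the constant 1. Let $\mathsf u,\mathsf v$ be fresh.

- A CU with the list $(\{\mathsf a,\mathsf u\})$ leaves $\mathsf u=\neg\mathsf a$.
- A CU with the list $(\{\mathsf a,\mathsf b\},\{\mathsf u,\mathsf v\})$ leaves $\mathsf u=\mathsf v=\mathsf a\wedge\mathsf b$.

With $\mathsf b$ fresh, the second gate makes two copies of $\mathsf a$. We use each relay as an input at most once. A Boolean circuit with $s$ wires can thus be simulated by $O(s)$ CUs and relays.

*Tape.* Add relays $\tau_1,\dots,\tau_P$. Before step $i$, the free ones will be exactly $\tau_{X_i},\dots,\tau_P$, and $\lambda$ further relays will represent $z_{i-1}$. Step $i$ has three parts.

1. *Read.* For $r=1,\dots,\lambda$, add a CU and two fresh relays $\mathsf y_0,\mathsf y_1$. Its list consists of the teams $\{\tau_{x+r-1},\mathsf y_{f(x)}\}$ for $x=1,\dots,P-\lambda$, in this order, where $f(x)$ is bit $r$ of $F_i(x)$. The first available team has $x=X_i$. So the CU takes one tape cell and leaves bit $r$ of $Y_i$ in $\mathsf y_0$.
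2. *Compute.* A fixed circuit computes $z_i$ and $h_i(z_i)$. For $l=0,\dots,\log J_i-1$, it makes $2^l$ copies of bit $l$ of $h_i(z_i)$. Exactly $h_i(z_i)$ of these copies equal 1. The map $h_i$ is affine on bits, so the circuit has size $O(\lambda^2+J_i)$.
3. *Skip.* For each copy $\mathsf a$, add a CU with the list $(\{\mathsf a,\tau_1\},\dots,\{\mathsf a,\tau_P\})$. It takes the first free tape cell if $\mathsf a=1$, and takes nothing otherwise.

After these parts, the first free cell is $\tau_{X_{i+1}}$, as required.

*Parameters.* Let $\lambda=\lceil9\log M\rceil$, and let $g$ be the least power of two with $g\ge72\lambda B(1+\ln M)$. Put $T=\lfloor c_0M/(B\log^3M)\rfloor$. We may assume $T\ge1$, which forces $M\ge12$ when $c_0$ is small.

Since $\sum_{i\le T}J_i\le gT(1+\log T)$, the number of users is

$$O(T\lambda^2+gT\log M)=O(TB\log^3M).$$

For small $c_0$, this is at most $M$, and $P,g,T\le M$. Pad both sides to $M$ with users that have no links. Since $Q\ge M^9\ge12g^2T^6$, we may fix the maps $h_i$ by Lemma 2.

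*Reduction.* Only the $\lambda$ reading CUs of step $i$ have lists that depend on $F_i$. Player $i$ simulates them with $S=\lambda B$ bits per frame. All other CUs have fixed lists, so every player can compute their messages from the transcript and public coins. The SM reveals every $Y_i$. Moreover,

$$S\sum_{d\le T}q_d\le\frac{3\lambda B(1+\ln T)}{g}\le\frac1{24}.$$

Lemma 1 gives $2/3\le1/2+3t/T$, so $t\ge T/18$. ∎

For time allocations on a public grid of polynomial size, a proposal has $O(\log M)$ bits. With messages of this length, Theorem 1 and Proposition 1 place the optimal number of frames between $\Omega(M/\log^4M)$ and $M$.

**Remark 2.** The lists above can arise from correlated fading. Suppose that a team has the decode-and-forward rate [18]

$$R_{m\{n,n'\}}=\tfrac12\big(R_m+\mathbb E\ln(1+\gamma_n+\gamma_{n'})\big).$$

On channel $m$, let $\gamma_n=\gamma(1+s_n)$. Give $s\in\{\pm1\}^N$ the probability $2^{-N}(1+\sum_{n<n'}\rho_{nn'}s_ns_{n'})$, where $|\rho_{nn'}|\le N^{-2}$. The expectation equals

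$$\tfrac{1+\rho_{nn'}}4\ln(1+4\gamma)+\tfrac{1-\rho_{nn'}}2\ln(1+2\gamma),$$

which is strictly decreasing in $\rho_{nn'}$. Let $R_m$ be its value at zero. The links are then the teams with $\rho_{nn'}<0$, and their order can be prescribed freely, although the time allocations are small. We make no claim for independently fading relays.

## IV. Learning for Matching with One Relay

### A. Learning Algorithm

We return to the model of [1]. Let $\mu$ be the current matching. Sampling will ensure that few links of $\mu^*$ block $\mu$. Most links of $\mu^*$ then join users who are matched at nearby positions in $\mu$, and such links can be proposed exhaustively. Put

$$\ell=\lceil\log N\rceil,\qquad k=\ell\lceil\sqrt M\rceil,\qquad K=4\ell+4\lceil\sqrt M\rceil.$$

Every proposed link is added to $E$. A batch of proposals is sent at one proposal per CU and frame, and ends with the first frame in which all CUs are silent.

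---

**Algorithm 1: Sampling with Window Repair**

Start with $E=\emptyset$ and repeat the following *epoch*.

1. The BS announces $\bar r$, drawn uniformly from $\{1,\dots,K\}$. For each of its links $e$, a CU sets a counter $c_e=0$ and chooses a private threshold $\kappa_e$. If $e\in E$, then $\kappa_e=0$. Otherwise $\kappa_e\in\{0,\dots,\ell\}$ is drawn independently, with $\Pr\{\kappa_e\le c\}=2^{c-\ell}$ for $c=0,\dots,\ell$.
2. In *rounds* $r=1,\dots,\bar r$:
   - a) Each CU proposes all its links $e\notin E$ with $\kappa_e\le c_e$.
   - b) Set $\mu_r=G(E)$. Each CU increments $c_e$ for each of its links that is open at $\mu_r$.
3. Number the links of $\mu_{\bar r}$ in order, and give each matched user the number of its link. Each matched CU proposes its links outside $E$ to all matched relays whose number differs from its own by less than $k$.
4. In one frame, each CU that has a link blocking $G(E)$ proposes one. If all CUs are silent, stop with $G(E)$.

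---

In the analysis, we condition on the history before the epoch. We also imagine that all $K$ rounds are run, so that $\mu_1,\dots,\mu_K$ are independent of $\bar r$.

**Lemma 3.** *Each round lasts at most $\log M+4$ frames in expectation.*

*Proof:* Let $A$ be the number of proposals of a fixed CU $m$ in the round. In round 1,

$$\Pr\{A\ge a\}\le\binom Na2^{-\ell a}\le\frac1{a!}\le2^{1-a}.$$

Consider round $r+1$, and write $c_e(r)$ for the counter at the start of round $r$. By (F1), $e\in\mu_r$ if and only if $e$ is open at $\mu_r$ and $\kappa_e\le c_e(r)$. Whether $e$ is open depends only on earlier links of $\mu_r$. By induction along the order, the thresholds of the links before $e$ therefore determine both $c_e(r)$ and whether $e$ is open at $\mu_r$.

Reveal the thresholds in the order of the links. Suppose we reach a link $e$ of CU $m$ that is open at $\mu_r$, and put $c=c_e(r)$.

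- If $\kappa_e\le c$, then $e\in\mu_r$, and no later link of CU $m$ is open. Call this a *stop*.
- If $\kappa_e=c+1$, then $e$ is proposed in round $r+1$. Call this a *hit*.

Every proposal of CU $m$ in round $r+1$ is a hit. The distribution of the thresholds satisfies $\Pr\{\kappa_e=c+1\}\le\Pr\{\kappa_e\le c\}$.

Start a process at 1, double it at each hit, and set it to zero at a stop. It is a nonnegative supermartingale, so the maximal inequality gives $\Pr\{A\ge a\}\le2^{-a}$.

In either case, the expected maximum of $A$ over all CUs is at most

$$\sum_{a\ge1}\min\{1,M2^{1-a}\}\le\log M+3.$$

One silent frame completes the round. ∎

The next lemma is where the restriction to one relay is used.

**Lemma 4.** *Let $\mu$ be a matching that is blocked by exactly $b$ links of $\mu^*$. For every initial segment $I$ of the order, at most $2b$ users are covered by exactly one of $\mu\cap I$ and $\mu^*\cap I$.*

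*Proof:* The symmetric difference of $\mu\cap I$ and $\mu^*\cap I$ consists of disjoint paths and cycles. The users in question are the ends of the paths.

Let $e$ be the earliest link on one path. It belongs to exactly one of $\mu$ and $\mu^*$. A conflicting link of the other matching lies either on the same path or outside $I$. In both cases it comes after $e$, so $e$ blocks the other matching. No link blocks $\mu^*$. Hence $e$ belongs to $\mu^*$ and blocks $\mu$, and there are at most $b$ paths. ∎

**Lemma 5.** *If exactly $b$ links of $\mu^*$ block $\mu_{\bar r}$, then after step 3,*

$$|\mu^*\setminus E|\le2b(1+M/k).$$

*Proof:* Write $\mu=\mu_{\bar r}$. Apply Lemma 4 to the set of all links. It shows that at most $2b$ links of $\mu^*$ have an end that is unmatched in $\mu$.

For every other link $e\in\mu^*$, let $i_e\le j_e$ be the numbers of its two ends. Let $I_s$ be the initial segment ending with link number $s$ of $\mu$. If $i_e\le s<j_e$, then $\mu\cap I_s$ covers exactly one end of $e$, while $\mu^*\cap I_s$ covers both ends or neither. So one end of $e$ is among the users counted in Lemma 4.

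The links of $\mu^*$ are disjoint, so this happens for at most $2b$ links at each $s$. Summing over $s$ gives

$$\sum_e(j_e-i_e)\le2bM.$$

Thus at most $2bM/k$ of these links have $j_e-i_e\ge k$. All the others are in $E$ after step 3. ∎

**Theorem 2.** *In every one-relay network with locally known rates and $2\le M\le N$, Algorithm 1 stops with probability 1 and outputs the SM $\mu^*$. The expected number of frames is*

$$O\big(\log M\,\log N\,(\sqrt M+\log N)\big).$$

*In particular, it is $O(\sqrt M\log^2M)$ when $N=M^{O(1)}$.*

*Proof:* If the algorithm stops, its output is $\mu^*$ by (F2). If $\mu^*\subseteq E$ at step 4, it stops by (F3).

Let $U$ and $U'$ be the values of $|\mu^*\setminus E|$ at the start of an epoch and after its step 3. Let $b_r$ be the number of links of $\mu^*$ that block $\mu_r$.

By (F1), a link that blocks $\mu_r$ is not yet in $E$. Hence $c_e(r)<\kappa_e\le\ell$, and its counter increases in that round. Each of the $U$ missing links therefore blocks in at most $\ell$ rounds, and the other links of $\mu^*$ never block. Consequently,

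$$\sum_{r=1}^Kb_r\le\ell U,\qquad\mathbb E\,b_{\bar r}\le\frac{\ell U}K.$$

Lemma 5 now gives

$$\mathbb E\,U'\le\frac{2\ell(1+M/k)}K\,U\le\frac{2\ell+2\sqrt M}K\,U\le\frac U2.$$

Initially $U\le M$. So more than $j$ epochs are needed with probability at most $M2^{-j}$, and the expected number of epochs is at most $\log M+3$.

By Lemma 3, given any history, an epoch lasts at most $K(\log M+4)+2k+2$ frames in expectation. Multiplying these two bounds proves the theorem. ∎

### B. Implementation Issues

Algorithm 1 uses the proposal list of [1], with a rank attached to each proposal. The BS additionally announces one random integer per epoch. Each CU stores a counter and a threshold for each of its links, and needs the current greedy matching. Step 4 tells all users that stability has been reached. The gain is asymptotic, and the rule of Proposition 1 is preferable for the small cells simulated in [1].

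If the rates must first be estimated, Algorithm 1 can be run on frozen estimates. It returns $\mu^*$ whenever the estimates give the correct set of links and the correct order. Theorem 2 does not include the time needed to obtain such estimates.

## V. Conclusion

With locally known rates and equally many CUs and D2D pairs, the number of relays per CU determines how far broadcast matching can be accelerated. For two relays with arbitrary team rates and logarithmic messages, no algorithm improves on the elementary $M$-frame rule by more than logarithmic factors in the worst case. For one relay, $O(\sqrt M\log^2M)$ expected frames suffice. We have not determined the optimal exponent for one relay, or whether the two-relay bound persists under independent fading.
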